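# Tribunal: Exact Convergence for Pipeline Parallel Decentralized Training without Duplicated Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized pipeline parallel training, one malicious worker can corrupt every micro-batch that passes through it. Sentinel (Dolatabadi et al., 2026) defends against such workers without repeating any computation, but it is only guaranteed to reach a neighborhood of a stationary point. We remove this error floor. Suppose that each of $p$ stages has $d$ workers, of which a fraction $\gamma<1/2$ are malicious, adaptive and colluding. Our protocol never processes a micro-batch twice. It finds an $\varepsilon$-stationary point of a smooth non-convex loss at the attack-free $\varepsilon^{-4}$ rate of the honest replicas, plus a cost of lower order in $\varepsilon$. This cost is governed by
$$\kappa=\Big(\frac{1-\gamma}{1-2\gamma}\Big)^{p}.$$
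For Lipschitz losses it is $\kappa\varepsilon^{-2}$, up to logarithms and a polynomial in the number of workers. We prove a matching lower bound for every protocol that avoids duplication. The results concern worker computation: the verifiers' bookkeeping is exponential in the number of workers.

## 1. Introduction

Large language models are expensive to train, and decentralized systems such as SWARM (Ryabinin et al., 2023) spread the expense over volunteers. Pipeline parallelism (PP) cuts the model into stages, and data parallelism (DP) replicates each stage. A gradient is then the joint work of many untrusted machines.

Dolatabadi et al. (2026) gave what is, to our knowledge, the only convergence guarantee for this setting under attack. Their method, Sentinel, compares inter-stage signals with moving averages and flags deviations above a threshold $\tau$. Assuming an honest majority at each stage, their main theorem (Theorem 3.1, formalized in their App. E.1) states that momentum SGD satisfies
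$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\mathcal L(\theta_0)-\mathcal L^*}{\alpha T}+\frac{C_2\zeta^2+D\sigma^2}{\alpha}.\tag{1}$$
Here $\alpha,C_2,D$ depend on the optimizer, and $\zeta$ is proportional to $\tau$ times a product of stagewise Lipschitz constants. Neither longer training nor larger batches remove the $\zeta^2$ term.

We show that this floor is not inherent in duplication-free verification, and we determine the cost of removing it. Our contributions are the following:

- We give a duplication-free protocol, Tribunal, under which momentum SGD converges with no error floor (Theorem 3.1). The leading terms are within a factor $1+\omega$ of the standard attack-free bound for the honest replicas, for any $\omega>0$.
- We assume only that the loss is smooth and bounded below and that the gradient noise has bounded variance. No Jacobian bounds or honest warm-up are needed, and every momentum parameter $\beta<1$ is allowed.
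- We prove that every duplication-free protocol needs $\Omega(\kappa\sigma^2/\varepsilon^2)$ micro-batches (Theorem 3.3). The worst-case cost is therefore exponential in the depth, and for Lipschitz losses the base is exactly $(1-\gamma)/(1-2\gamma)$.

## 2. Problem Statement

This section specifies the network, the adversary and the class of protocols.

### 2.1 Threat Model

As in Dolatabadi et al. (2026), the input layer, the loss head, the verifier nodes and the aggregation of parameter gradients are trusted. Between the input layer and the head are $p$ stages with $d$ workers each. At most $f$ workers per stage are malicious, where $1\le f<d/2$. Their identities are fixed and unknown. Write
$$n=pd\ge3,\qquad \gamma=f/d,\qquad h=d-f,\qquad c=d-2f,\qquad \kappa=(h/c)^p.$$

A *route* $r\in[d]^p$ selects one worker per stage. It is *clean* if all its workers are honest. A micro-batch $x$ sent forward and backward along a clean route yields the gradient $\nabla\mathcal L(\theta;x)$. In one *round*, each worker handles at most one micro-batch.

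> **Definition 2.1 (Duplication-free Threat Model).** The verifiers adaptively choose parameters and routes. Each micro-batch is drawn afresh after its route is chosen, and traverses that route once. The verifiers may inspect all signals and the resulting parameter gradients, discard micro-batches, and overwrite activation gradients. They do not evaluate the model themselves or alter forward activations.
>
> One adversary controls all malicious workers. It knows the model, the data distribution, the protocol, the current parameters and all routes dispatched so far. On a route that is not clean, it sees all traffic and may make the resulting gradient arbitrary. It does not see the traffic on clean routes or the verifiers' private coins.

**Assumptions on the Loss.** The function $\mathcal L$ is $L$-smooth and $\mathcal L(\theta_0)-\mathcal L^*\le\Delta$, where $\mathcal L^*=\inf\mathcal L$. Micro-batch gradients are unbiased, with $\mathbb E\|\nabla\mathcal L(\theta;x)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$. The bounds $L,\Delta,\sigma>0$ and $f$ are known. The optimizer is the one analyzed in (1):
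$$v_{t+1}=\beta v_t+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t-\eta v_{t+1},\qquad v_0=0.\tag{2}$$

## 3. Committee-based Verification of Workers

When two routes disagree, the verifiers cannot tell which worker is responsible. Tribunal therefore eliminates hypotheses about the whole set of honest workers.

### 3.1 Proposed Method

We outline four components here and specify them in App. B.

**Committees as Hypotheses.** A *committee* is a set of routes $H=H_1\times\dots\times H_p$ with $|H_s|=h$ for all $s$. There are at most $2^n$ committees. Fix one, $H^*$, that consists of honest workers. Any two committees share at least $c$ workers per stage, and hence at least a $1/\kappa$ fraction of their routes. The verifiers maintain the set $V$ of committees not yet refuted. If two routes give incompatible gradient estimates, every committee containing both is refuted.

**Witness Trees.** Training uses $h$ disjoint routes. We attach them to a tree of depth about $\log_2\kappa$ whose vertices are further routes. The tree is chosen so that disagreements on many of its edges refute proportionally many committees. A false gradient must either cause such disagreements or be endorsed by many leaves. In the second case a halving procedure refutes the committees containing those leaves.

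**Randomly Truncated Checks.** A full inspection of the tree is expensive, so level $j$ is reached with probability proportional to $2^{-j}$. An alarm at level $j$ refutes about a $2^j/\kappa$ fraction of $V$. The two factors cancel, so delaying the alarm does not help the adversary. Checks run at several accuracies, because large errors are cheaper to detect.

**Cumulative Scores.** Corrupted routes can each stay within their own noise level while biasing the average. A running score for each training route detects this.

### 3.2 Theoretical Analysis

Below, $\tilde O$ hides a factor polynomial in $n$, $1/\omega$ and $\log(mT)$. The polynomial has absolute degree and does not depend on the dimension of the model. The integer $m$ is the number of training micro-batches per route in each step.

> **Theorem 3.1 (Convergence without an Error Floor).** Let $\beta\in[0,1)$, $0<\eta\le\frac{1-\beta}{(1+\beta)L}$, $\omega\in(0,1]$ and $m,T\ge1$. Against every adversary of Definition 2.1, Tribunal performs $T$ steps of (2) in at most $(1+\omega)mT+\tilde O(\kappa(m+T))$ expected rounds, and
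> $$\boxed{\;\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le(1+\omega)\Big(\frac{2\Delta}{\eta T}+\frac{\sigma^2}{hm}\Big)+\tilde O\Big(\frac{\kappa\sigma^2}{mT}\Big).\;}\tag{3}$$
> If $\|\nabla\mathcal L\|\le G$ everywhere for a known $G$, a variant uses $(1+\omega)mT+\tilde O(\kappa m+T)$ expected rounds. It satisfies (3) with $\sigma^2+G^2$ in place of $\sigma^2$ in the last term.

The first parenthesis in (3) is the standard bound for $h$ honest replicas with no attack (Lemma C.7). Every term vanishes as $m,T\to\infty$.

> **Corollary 3.2 (Round Complexity).** Fix $\beta$ and let $\varepsilon\le\sigma$. Tribunal outputs $\hat\theta$ with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ in
> $$(8+\omega)\,\frac{1+\beta}{1-\beta}\cdot\frac{L\Delta\sigma^2}{h\varepsilon^4}+\tilde O\Big(\frac{\kappa(\sigma^2+L\Delta)}{\varepsilon^2}+\kappa^2\Big)$$
> expected rounds. If $\|\nabla\mathcal L\|\le G$, the second term can be replaced by $\tilde O\big((L\Delta+\kappa(\sigma^2+G^2))/\varepsilon^2\big)$.

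Arjevani et al. (2023) show that, in high dimension and for $\varepsilon$ below a constant multiple of $\sqrt{L\Delta}$, any algorithm using unbiased gradients of variance $\sigma^2$ needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ of them. A round supplies at most $d<2h$ gradients. The first term is thus of optimal order among stochastic first-order methods, even without attackers. Our second theorem shows that the factor $\kappa$ is also necessary.

> **Theorem 3.3 (The Cost of Avoiding Duplication).** Let $\varepsilon\le\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. Suppose that a protocol obeying Definition 2.1 achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ with at most $N$ expected micro-batches, on every instance and against every adversary. Then
> $$N\ge\frac{\kappa\sigma^2}{1600\,\varepsilon^2}.$$
> This holds even with a single parameter, $\|\nabla\mathcal L\|\le2\sigma$, and attackers that only negate signals. If $f\ge d/2$, no finite $N$ suffices.

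Thus, for fixed $L,\Delta,\sigma$, the attack-free rate becomes attainable when $\varepsilon^{-2}$ reaches $\kappa$, up to the factors hidden in $\tilde O$.

## 4. Related Work

**Decentralized Pipeline Training** was developed in systems such as SWARM (Ryabinin et al., 2023). Ilin and Richtárik (2026) analyze pipeline convergence without attackers. Lu et al. (2024) counter inter-stage attacks by duplicating layers. The closest work to ours is Dolatabadi et al. (2026), from which we take the architecture, the trust assumptions and the goal of avoiding duplication.

**Byzantine-tolerant Optimization** avoids error floors in DP by using each worker's history (Alistarh et al., 2018; Allen-Zhu et al., 2021; Karimireddy et al., 2021). Our scores descend from this idea. Those methods need most gradients to be honest, whereas only a $(1-\gamma)^p$ fraction of routes need be clean. Gorbunov et al. (2022) obtain the attack-free DP rate plus a lower-order term by recomputing randomly chosen gradients. Corollary 3.2 has the same form, but for PP and with no recomputation.

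**Verification and Elimination Methods** for task graphs include Augustine et al. (2026), who assume a cheap test for the correctness of each output. We have no such test. We use several classical tools:

- the halving algorithm (Littlestone, 1988);
- congestion bounds for paths that change one coordinate at a time, in the style of Jerrum and Sinclair (1989);
- randomized truncation (Rhee and Glynn, 2015);
- the median of means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016);
- the change-of-measure argument for bandit lower bounds (Auer et al., 2002).

## 5. Conclusion

With an honest majority at each stage, pipeline parallel training can converge at the attack-free leading rate without duplicated computation. The floor in (1) is replaced by a cost of lower order in $\varepsilon$, whose exponential dependence on depth is unavoidable.

**Limitations.** Tribunal is not a practical replacement for Sentinel. Maintaining $V$ takes time exponential in $n$, the hidden polynomial factors are large, and we report no experiments. Our verifiers use norms and inner products of per-route parameter gradients, while Sentinel uses only inter-stage signals. The lower bound is a worst-case statement, and it does not cover protocols that recompute or that know an honest worker at every stage.

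## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Computing, 2002.
- J. Augustine, H. Hillebrandt, M. Kumar, C. Scheideler, J. Werthmann. Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers. arXiv:2605.14784, 2026.
- H. M. Dolatabadi et al. Sentinel: Stagewise integrity verification for pipeline parallel decentralized training. arXiv:2603.03592, 2026.
- E. Gorbunov, A. Borzunov, M. Diskin, M. Ryabinin. Secure distributed training at scale. ICML, 2022.
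- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- I. Ilin, P. Richtárik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.
- M. Jerrum, A. Sinclair. Approximating the permanent. SIAM J. Computing, 1989.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- L. Lu, C. Dai, W. Tao, B. Yuan, Y. Sun, P. Zhou. Position: Exploring the robustness of pipeline-parallelism-based decentralized training. ICML, 2024. See also arXiv:2312.00843.
- A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- M. Ryabinin, T. Dettmers, M. Diskin, A. Borzunov. SWARM parallelism. ICML, 2023.

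# Appendix

App. A answers two questions about scope, App. B specifies the protocol, and App. C contains the proofs.

## A. Frequently Asked Questions

**Q0: Are the checks a form of duplication?** No. Every check uses fresh data, and no two workers at a stage evaluate the same micro-batch. The rounds spent on checks and on rejected steps are included in Theorem 3.1.

**Q1: Which momentum values does (1) cover?** Its proof requires $\alpha>0$ and $C_1<0$, in the notation of Dolatabadi et al. (2026). The first condition forces $\varepsilon_1>\beta/(4(1-\beta))$, and the second forces $\beta(\beta+2(1-\beta)\varepsilon_1)<1$. Together they give $\beta^2<2/3$, which excludes the common choice $\beta=0.9$. Theorem 3.1 covers all $\beta<1$.

## B. Details of Committee-based Verification

### B.1 Parameters and Queries

We take $\omega\le1/2$ and prove Theorem 3.1 with $1+O(\omega)$ in place of $1+\omega$. Dividing $\omega$ by an absolute constant then gives the stated form. For a sufficiently large absolute constant $C$, let
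$$\Lambda=\lceil C(n+\ln(mT/\omega))\rceil,\qquad k=8\Lambda,\qquad J=\lceil\log_2\kappa\rceil\le n,\qquad a(M)=6\sigma/\sqrt M.$$

A *query at scale $M$* sends $k$ blocks of $M$ micro-batches along one route at the current parameters $\theta$. Its *answer* is a block mean that lies within $4\sigma/\sqrt M$ of more than half of the block means, or $0$ if none exists. The answer is *accurate* if it is within $a(M)$ of $\nabla\mathcal L(\theta)$.

On a clean route, each block mean is within $2\sigma/\sqrt M$ of $\nabla\mathcal L(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the blocks with probability at least $1-e^{-\Lambda}$. In that case the answer is accurate, since two majorities intersect.

The remaining parameters are
$$u=\frac\sigma{\sqrt m},\qquad R=\frac{12nk}\omega u,\qquad M_0=\Big\lceil\frac{\omega m}k\Big\rceil,\qquad b=(1+2\omega)\frac{u^2}h,\qquad\Theta=\frac{98\Lambda hR^4}{\omega u^2}.$$
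Let $M_*$ be the least power of two that is at least $36mn^6/\omega^2$. For $M\in\{1,2,4,\dots,M_*\}$ set
$$\rho_M=\frac mM\cdot\frac{\omega}{2nk(J+2)(1+\log_2M_*)}.$$
Write $a_*=a(M_*)$ and $\rho_*=\rho_{M_*}<1$. Direct substitution gives
$$a(M_0)\le\frac R2,\quad a_*\le\frac{\omega u}{n^3},\quad R=\tilde O(a_*),\quad\Theta=\tilde O(u^2),\quad\frac1{\rho_*}=\tilde O(1),\quad\frac{a(M)^2}{\rho_M}=\tilde O(u^2).\tag{4}$$

### B.2 Verification Algorithms

We use trees whose vertices are labeled by routes, with repetition allowed. Their edges are called *links*. A committee *contains* a link if it contains the routes at both ends.

> **Definition B.1 (Witness Tree).** A witness tree for a nonempty family $V$ of committees is a rooted tree with the following properties.
>
> 1. Layer $0$ consists of $h$ paths of $p$ links each. They join the root to pairwise worker-disjoint *training routes* $r_1,\dots,r_h$.
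> 2. The rest is obtained from a complete binary tree of depth $J$ at the root. We keep the paths to at least $\frac34 2^J$ of its leaves and replace each remaining edge by a path of $2p$ links. Layer $j\ge1$ consists of the links between depths $j-1$ and $j$. The word *leaf* refers only to this part.
> 3. For every set $F$ of links, at least $|F||V|/(160\kappa n^4)$ committees of $V$ contain a link of $F$.

Lemma C.1 shows that such trees exist. Initially $V$ contains all committees. At the start and after every alarm, we fix a witness tree for $V$ and reset the scores $S_1,\dots,S_h$ to zero. The period until the next alarm is an *epoch*. If $V$ becomes empty, we set all remaining $g_t$ to zero.

**Algorithm 1 (One Attempt at Step $t$).**

1. On each $r_i$, in parallel, run $m$ micro-batches and make one query at scale $M_0$, called the *guard*. Let $y_i$ be the projection of the mean of the $m$ gradients onto the ball of radius $R$ around the guard's answer. Put $\hat g=\frac1h\sum_iy_i$.
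2. For $M=M_*,M_*/2,\dots,1$, draw a private uniform $U\in(0,1)$ and run $\mathrm{Check}(M,U)$. For $M=1$, use $U=0$ instead.
3. As soon as an alarm is raised, abandon the attempt and begin another at the same $\theta_t$. If none is raised, *accept*: set $\hat g_t=\hat g$, let $g_t$ be its projection onto the ball of radius $G$ around $0$, and apply (2).

Here $G^2=2\Delta/\eta+T\big(2R+4n^2a(1)\big)^2$. In the *bounded-gradient variant*, $G$ is instead the known bound on $\|\nabla\mathcal L\|$, and $U$ is random for $M=1$ as well.

**Algorithm 2 ($\mathrm{Check}(M,U)$).** All queries are at scale $M$, and $a=a(M)$. Phase $j\in\{0,\dots,J+1\}$ runs if $2^jU\le\rho_M$ and no earlier phase raised an alarm.

*Phase $0$.* Query every vertex of layer $0$. Let $z_i$ be the answer at $r_i$, let $z_\circ$ be the answer at the root, and put $\bar z=\frac1h\sum_iz_i$.

If $M=M_*$, let $e_i$ be the projection of $y_i-z_i$ onto the ball of radius $3R$ around $0$. Put $\bar e=\frac1h\sum_ie_i$ and update
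$$S_i\leftarrow S_i+\langle e_i,\bar e\rangle-\omega\|\bar e\|^2-b.\tag{5}$$

Then, at every scale, raise an alarm in either of the following cases.

- The answers at the ends of a link of layer $0$ are more than $2a$ apart. Delete from $V$ the committees containing that link.
- Some $i$ has $\|y_i-z_i\|>2R+a$ or $S_i>\Theta$. Delete from $V$ the committees containing $r_i$.

*Phase $j\in\{1,\dots,J\}$.* Query the new vertices of layer $j$. For each answer $z$, record $\Gamma=\|z-z_\circ\|$, with $\Gamma=0$ at the root. A link is *cut* if the values of $\Gamma$ at its ends differ by more than $2a$. If at least $2^j/(4J)$ links of layer $j$ are cut, raise an alarm and delete the committees containing any of them.

*Phase $J+1$.* Call a leaf *connected* if its path to the root has no cut link. Let $A_0$ be the set of committees in $V$ that contain the route of a connected leaf. Start with $A=A_0$ and $B=V$. While both are nonempty:

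- Query a route that lies in at least a $1/(2\kappa)$ fraction of the committees of each family (Lemma C.2).
- If its $\Gamma$ is at most $(2n^2+2)a$, remove the committees containing it from $B$. Otherwise remove them from $A$.

If $A$ is emptied, raise an alarm and delete $A_0$ from $V$.

## C. Theoretical Guarantees and their Proofs

### C.1 Convergence Analysis

We first bound the number of alarms, then the gradient error that escapes them, and finally the effect of this error on the optimizer.

#### C.1.1 Malicious Detection Bounds

> **Lemma C.1 (Existence of Witness Trees).** Every nonempty family $V$ has a witness tree.

*Proof.* We construct a random tree and show that it works with positive probability.

**Construction.** At each node of the complete binary tree of depth $J$, independently draw a uniform committee from $V$ and a uniform route from that committee. For each edge, draw a uniform route $w$ from the intersection of the committees at its ends. Join the route $r$ at each end to $w$ through the routes
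$$(w_1,\dots,w_i,r_{i+1},\dots,r_p),\qquad i=0,\dots,p,$$
where subscripts denote stages. For the $p$ links of this path, call the committee $H$ at that end the *owner* and the committee $H'$ at the other end the *partner*. The owner contains all $p$ links.

For layer $0$, order the workers of the root committee uniformly and independently at each stage. This splits them into $h$ disjoint routes, each uniform in that committee. Join the root route to each of them in the same way. Here the owner is the root committee and the partner is $H'=[d]^p$. For every link, the owner is uniform on $V$ and independent of the partner.

**Heavy links.** Outside layer $0$, the $i$-th link $\ell$ of a path has the value $(w_1,\dots,w_i,r_i,\dots,r_p)$. Given $H$ and $H'$, each value has probability at most $\pi_\ell=c^{-i}h^{-(p-i+1)}$. Given only $H'$, at most $N_\ell=h^id^{p-i+1}$ values are possible. In layer $0$, take $\pi_\ell=h^{-(p+1)}$ and $N_\ell=d^{p+1}$. Since $d/h\le h/c$ and $d/h<2$, we have $\pi_\ell N_\ell\le2\kappa$ in both cases.

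Let $\delta=1/(32\kappa n^2)$. Write $\Pr(\ell\mid\cdot)$ for the conditional probability of the realized value of $\ell$. Call $\ell$ *heavy* if $\Pr(\ell\mid H')\ge\delta\pi_\ell$. It fails to be heavy with probability at most $\delta\pi_\ell N_\ell\le1/(16n^2)$.

Call a leaf *intact* if all links on its path to the root and all links of layer $0$ are heavy. There are $2pJ+hp\le n^2$ such links. By Markov's inequality, with probability at least $3/4$, at least $\frac342^J$ leaves are intact.

**Loads.** For each fixed $H\in V$, define
$$\lambda_\ell(H)=\delta\,\frac{\Pr(\ell\mid\text{owner}=H,\;H')}{\Pr(\ell\mid H')}$$
if $\ell$ is heavy, and $\lambda_\ell(H)=0$ otherwise. Then $0\le\lambda_\ell(H)\le1$ and $\mathbb E\lambda_\ell(H)\le\delta$. Moreover, $\lambda_\ell(H)=0$ unless $H$ contains $\ell$, and every heavy link satisfies $\sum_{H\in V}\lambda_\ell(H)=\delta|V|$.

Color the edges of the binary tree with three colors so that edges of one color share no node. Group the links outside layer $0$ by the color of their edge and their position along it. This gives at most $6p\le2n$ classes, each with at most $2^{J+1}\le4\kappa$ links.

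Within a class the variables $\lambda_\ell(H)$ are independent. Their sum $\Sigma$ therefore satisfies $\mathbb Ee^\Sigma\le e^{(e-1)4\kappa\delta}\le2$. The probability that $\Sigma>2n$ for some class and some $H$ is at most $2n\cdot2^n\cdot2e^{-2n}<1/4$.

Hence some outcome has at least $\frac342^J$ intact leaves and $\sum_\ell\lambda_\ell(H)\le n+4n^2\le5n^2$ for all $H$. Keep layer $0$ and the paths to the intact leaves, so that all remaining links are heavy. If $V_F$ is the set of committees in $V$ containing a link of $F$, then
$$|F|\,\delta|V|=\sum_{H\in V_F}\sum_{\ell\in F}\lambda_\ell(H)\le5n^2|V_F|.$$
This is property 3. ∎

> **Lemma C.2 (A Common Route).** For any two nonempty families $A,B$ of committees, some route lies in at least a $1/(2\kappa)$ fraction of each.

*Proof.* Let $\mu_A(r)$ and $\mu_B(r)$ be the fractions that contain $r$. Then $\sum_r(\mu_A+\mu_B)=2h^p$. Any two committees share at least $c^p$ routes, so
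$$c^p\le\sum_r\mu_A(r)\mu_B(r)\le2h^p\max_r\min\{\mu_A(r),\mu_B(r)\}.\qquad∎$$

Give an alarm raised in phase $j$ the *weight* $2^j$.

> **Lemma C.3 (Progress and Correctness of Checks).**
>
> 1. Phase $j$ makes at most $2n2^j$ queries.
> 2. The total weight of all alarms is at most $W=1280\kappa n^6$.
> 3. Suppose that $H^*\in V$ and that, on routes of $H^*$, the guards and the check's answers are accurate and no score exceeds $\Theta$. Then the check does not delete $H^*$. If all its phases run without an alarm, then
> $$\|\bar z-\nabla\mathcal L(\theta)\|\le3n^2a(M),\qquad\|\hat g-\nabla\mathcal L(\theta)\|\le2R+4n^2a(M).\tag{6}$$

*Proof.* (1) For $j\le J$, count the vertices. In phase $J+1$, each query multiplies $|A||B|\le4^n$ by at most $1-1/(2\kappa)$. So there are at most $1+2\kappa n\ln4\le2n2^{J+1}$ queries.

(2) Suppose phase $J+1$ is reached. Each layer $j\ge1$ has fewer than $2^j/(4J)$ cut links, and each of these lies above at most $2^{J-j}$ leaves. Thus at least $2^{J-1}$ leaves are connected. Property 3, applied to their last links, gives $|A_0|\ge2^{J-1}|V|/(160\kappa n^4)$.

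For an alarm in an earlier phase, apply property 3 to the offending links, or to the link incident to the offending $r_i$. In all cases, an alarm in phase $j$ deletes at least a $2^j/(640\kappa n^5)$ fraction of $V$. Since $1\le|V|\le2^n$ before each alarm, these fractions sum to at most $n\ln2+1\le2n$.

(3) Two accurate answers are at most $2a$ apart, so no link contained in $H^*$ fails the test of phase $0$ or is cut. If $r_i\in H^*$, then $\|y_i-z_i\|\le R+a(M_0)+a\le2R+a$. Hence $H^*$ survives phases $0,\dots,J$.

Let $\Gamma^*=\|\nabla\mathcal L(\theta)-z_\circ\|$. Every accurate answer has $|\Gamma-\Gamma^*|\le a$, and every connected leaf has $\Gamma\le4pJa\le2n^2a$. If $H^*\in A_0$, it follows that $\Gamma^*\le(2n^2+1)a$. Every query in $H^*$ then has $\Gamma\le(2n^2+2)a$, so $H^*$ stays in $A$ and there is no alarm. If $H^*\notin A_0$, the last phase cannot delete it.

Finally, if there is no alarm, then $B$ is emptied. Some query removed $H^*$ from $B$, so $\Gamma^*\le(2n^2+3)a$. Phase $0$ gives $\|\bar z-z_\circ\|\le2pa$ and $\|\hat g-\bar z\|\le2R+a$. Since $3+2p\le n^2$, (6) follows. ∎

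In particular, there are at most $T+W$ attempts and at most $W+1$ epochs. We next show that honest routes are unlikely to reach the score threshold.

> **Lemma C.4 (Scores of Clean Routes).** Conditionally on the history at the start of an epoch, the score of a training route $r_i\in H^*$ exceeds $\Theta$ during that epoch with probability at most $e^{-\Lambda}$.

*Proof.* Condition on the history before an attempt and on the event that the update (5) is performed. This event depends only on a private coin. Scale $M_*$ is checked first, and phase $0$ makes all its queries before any test. The adversary therefore learns nothing about the current samples of $r_i$ before (5), so $e_i$ is independent of $(e_j)_{j\ne i}$.

Let $\xi$ be the mean of the $m$ training gradients on $r_i$, minus $\nabla\mathcal L(\theta)$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le u^2$. Let $\mathcal F$ be the event that the guard and $z_i$ are both accurate. For large $C$ we have $\Pr(\mathcal F^c)\le2e^{-\Lambda}\le u^4/R^4$.

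On $\mathcal F$, the guard's ball contains $\nabla\mathcal L(\theta)$, so $\|e_i\|\le\|\xi\|+a_*$. Hence
$$\mathbb E\|e_i\|^2\le(u+a_*)^2+9u^4/R^2\le(1+\omega/2)u^2.$$
On $\mathcal F\cap\{\|\xi\|\le R/2\}$ neither projection is active, so $\|e_i-\xi\|\le a_*$. The complement of this event has probability at most $5u^2/R^2$. By Cauchy–Schwarz,
$$\|\mathbb Ee_i\|=\|\mathbb E(e_i-\xi)\|\le a_*+(15+\sqrt5)u^2/R\le\omega u/n.$$

Let $X=\langle e_i,\bar e\rangle-\omega\|\bar e\|^2$, and condition also on $(e_j)_{j\neq i}$. Jensen's and Young's inequalities give
$$\mathbb EX\le\frac{\mathbb E\|e_i\|^2}h+\langle\mathbb Ee_i,\mathbb E\bar e\rangle-\omega\|\mathbb E\bar e\|^2\le\frac{\mathbb E\|e_i\|^2}h+\frac{\|\mathbb Ee_i\|^2}{4\omega}\le b-\frac{\omega u^2}h.$$
Since $|X|\le14R^2$, Hoeffding's lemma yields $\mathbb Ee^{\nu(X-b)}\le1$ for $\nu=\omega u^2/(98hR^4)$. Thus $e^{\nu S_i}$, stopped at the end of the epoch, is a nonnegative supermartingale starting at $1$. It exceeds $e^{\nu\Theta}=e^\Lambda$ with probability at most $e^{-\Lambda}$. ∎

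#### C.1.2 Gradient Perturbation Analysis

For the analysis, extend each check to a *full run*. If the check is stopped by its coin $U$, continue it with fresh samples and a copy of the adversary, as if $U$ were $0$. The continuation does not affect the real execution. During a check, $U$ determines only when to stop. Given the past, the full run is therefore independent of $U$. A check *misses* if its full run raises an alarm and the real check does not.

Let $\mathcal E$ be the event that all guards and all answers in full runs are accurate on routes of $H^*$, and that no real score of a route in $H^*$ exceeds $\Theta$. There are at most $2^{O(n)}T\ln(2m/\omega)$ such queries and score processes. By Lemma C.4 and a union bound, for large $C$,
$$\Pr(\mathcal E^c)\le\frac{\omega}{mT^4}.\tag{7}$$
On $\mathcal E$, Lemma C.3 shows by induction that $H^*\in V$ throughout. It also gives (6) for every full run without an alarm.

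> **Lemma C.5 (Misses Are Paid for by Alarms).** If $N_M$ is the number of misses at scale $M$, then $\sum_M\rho_M\,\mathbb EN_M\le W$.

*Proof.* A check with $U=0$ never misses. For any other check, condition on the past and on a full run whose alarm occurs in phase $j$. If $2^j\le\rho_M$, the check does not miss. Otherwise the alarm is really raised with probability $\rho_M2^{-j}$, so its expected weight is $\rho_M$. In both cases, $\rho_M$ times the probability of a miss is at most the expected weight. Sum over all checks and apply Lemma C.3(2). ∎

Call an accepted step *regular* if its check at scale $1$ did not miss. In the main protocol every accepted step is regular.

> **Lemma C.6 (Cumulative Gradient Error).** On $\mathcal E$, every regular step has $\|\hat g_t-\nabla\mathcal L(\theta_t)\|\le2R+4n^2a(1)$. Moreover,
> $$\boxed{\;\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ regular}}\|\hat g_t-\nabla\mathcal L(\theta_t)\|^2\Big]\le(1+O(\omega))\frac{Tu^2}h+\tilde O(\kappa u^2).\;}$$

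*Proof.* The first claim is (6) at scale $1$. For the second, we divide the regular steps into two groups.

**Steps that miss at scale $M_*$.** Let $M\ge2$ be the smallest scale at which the step misses. The full run at scale $M/2$ has no alarm. On $\mathcal E$, (4) and (6) bound the squared error by $(2R+4n^2a(M/2))^2=\tilde O(a(M)^2)$. By (4) and Lemma C.5, these steps contribute at most
$$\sum_M\tilde O\big(a(M)^2\big)\,\mathbb EN_M=\tilde O(u^2)\sum_M\rho_M\,\mathbb EN_M=\tilde O(\kappa u^2).$$

**The remaining steps.** For each attempt, consider phase $0$ of the full run at scale $M_*$. Let $I$ indicate that it raises no alarm, and put $Y=(1-\omega)\|\bar e\|^2-b$. By (5), $Y$ is the average increment of the $h$ scores.

Within an epoch, every real score update except possibly the last has $I=1$. After an update with $I=1$, all scores are at most $\Theta$. The sum of $IY$ over the real updates of an epoch is therefore at most $\Theta$. An update is real with probability $\rho_*$, independently of $(I,Y)$. Summing over attempts gives $\mathbb E\sum IY\le\Theta(W+1)/\rho_*$, and hence
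$$\mathbb E\sum I\|\bar e\|^2\le\frac{b(T+W)+\Theta(W+1)/\rho_*}{1-\omega}\le(1+O(\omega))\frac{Tu^2}h+\tilde O(\kappa u^2).\tag{8}$$

For a step in this group, the full run at scale $M_*$ has no alarm. Thus $I=1$, the projections defining the $e_i$ are inactive, and $\bar e=\hat g_t-\bar z$. On $\mathcal E$, (4) and (6) give
$$\|\hat g_t-\nabla\mathcal L(\theta_t)\|^2\le(\|\bar e\|+3n^2a_*)^2\le(1+\omega)\|\bar e\|^2+14\omega u^2/n^2.$$
Summing over at most $T$ steps and using (8) proves the claim. ∎

#### C.1.3 Convergence Under Perturbed Gradients

The following energy estimate is of a standard type. We include the proof because it must hold for arbitrary errors.

> **Lemma C.7 (Momentum with Arbitrary Errors).** If $L\eta\le\frac{1-\beta}{1+\beta}$, then for any vectors $g_0,\dots,g_{T-1}$ the iterates (2) satisfy
> $$\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Delta}\eta+\sum_{t<T}\|g_t-\nabla\mathcal L(\theta_t)\|^2.$$

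*Proof.* Write $\nabla_t=\nabla\mathcal L(\theta_t)$, $q=\beta/(1-\beta)$ and $P=\sum_{t=1}^T\|v_t\|^2$. Then $L\eta(1+2q)\le1$ and $g_t=v_{t+1}+q(v_{t+1}-v_t)$. Summation by parts gives
$$\sum_{t<T}\langle\nabla_t,g_t\rangle=\sum_{t<T}\langle\nabla_t,v_{t+1}\rangle+q\sum_{t<T}\langle\nabla_t-\nabla_{t+1},v_{t+1}\rangle+q\langle\nabla_T,v_T\rangle.$$
By smoothness, the first term is at most $(\mathcal L(\theta_0)-\mathcal L(\theta_T))/\eta+L\eta P/2$, and the second is at most $qL\eta P$. Since $\mathcal L^*\le\mathcal L(\theta_T-\eta qv_T)$, the third is at most $(\mathcal L(\theta_T)-\mathcal L^*)/\eta+L\eta q^2\|v_T\|^2/2$. Therefore
$$2\sum_{t<T}\langle\nabla_t,g_t\rangle\le\frac{2\Delta}\eta+P+q\|v_T\|^2\le\frac{2\Delta}\eta+\sum_{t<T}\|g_t\|^2.$$
The last inequality follows by summing $\|v_{t+1}\|^2\le\beta\|v_t\|^2+(1-\beta)\|g_t\|^2$. Now use $\|\nabla_t\|^2=\|g_t-\nabla_t\|^2+2\langle\nabla_t,g_t\rangle-\|g_t\|^2$. ∎

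#### C.1.4 Unified Analysis: Proof of Theorem 3.1

**Rounds.** Step 1 of an attempt takes $m+kM_0\le(1+\omega)m+k$ rounds. Even with their queries run one after another, the randomized checks take at most
$$\sum_M\sum_{j=0}^{J+1}\frac{\rho_M}{2^j}\cdot2n2^j\cdot kM=\omega m$$
expected rounds per attempt. Over $T+W$ attempts, the total is $(1+2\omega)mT+\tilde O(\kappa m+T)$. This settles the count for the bounded-gradient variant.

In the main protocol, the check with $U=0$ is run last. If it raises an alarm of weight $2^j$, it costs at most $4nk2^j$ rounds. Otherwise it costs at most $16nk\kappa$ rounds and the step is accepted. These checks add at most $4nk(W+4\kappa T)=\tilde O(\kappa T)$ rounds.

**Convergence on $\mathcal E$.** We claim that $\|\nabla\mathcal L(\theta_t)\|\le G$ for all $t<T$, so that projecting $\hat g_t$ does not increase its error. In the variant this is an assumption. In the main protocol, apply Lemma C.7 to $g_0,\dots,g_{t-1},\nabla\mathcal L(\theta_t)$. By induction and Lemma C.6,
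$$\|\nabla\mathcal L(\theta_t)\|^2\le2\Delta/\eta+t\big(2R+4n^2a(1)\big)^2\le G^2.$$

Irregular steps occur only in the variant, and each has $\|g_t-\nabla\mathcal L(\theta_t)\|\le2G$. By Lemma C.5 their expected number is at most $W/\rho_1=\tilde O(\kappa/m)$. Lemmas C.6 and C.7 now give the required bound on $\mathcal E$, with an extra $\tilde O(\kappa G^2/(mT))$ in the variant.

**The event $\mathcal E^c$.** We always have $\|v_t\|\le G$, $\|\nabla\mathcal L(\theta_0)\|\le G$ and $L\eta\le1$. Hence $\|\nabla\mathcal L(\theta_t)\|\le TG$ for $t<T$. By (7), $\mathcal E^c$ contributes at most $\omega G^2/(mT^2)$ to the left side of (3). In the main protocol this is at most $2\omega\Delta/(\eta T)+\tilde O(\sigma^2/(mT))$. In the variant it is absorbed by the last term. ∎

#### C.1.5 Recovering the Attack-free Rate: Proof of Corollary 3.2

Take $\eta=\frac{1-\beta}{(1+\beta)L}$ and $m=\lceil2(1+\omega)\sigma^2/(h\varepsilon^2)\rceil$, and output a uniformly random iterate. The right side of (3) is at most $\varepsilon^2$ for some
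$$T\le\frac{4(1+\omega)\Delta}{\eta\varepsilon^2}+\tilde O\Big(\frac{\kappa\sigma^2}{m\varepsilon^2}\Big)+1,$$
with $\sigma^2+G^2$ in place of $\sigma^2$ in the variant. Substitute these values into the round bounds of Theorem 3.1, use $\sigma^2/(m\varepsilon^2)\le h$, and divide $\omega$ by an absolute constant. ∎

### C.2 Proof of the Lower Bound (Theorem 3.3)

**The instances.** Let $\mu=5\varepsilon/\sigma\le1/2$. Define two laws $P_+$ and $P_-$ on sign vectors $(\phi_0,\dots,\phi_{p+1})$. Under $P_\pm$, the product $\chi=\prod_s\phi_s$ has mean $\pm\mu$, and the vector is uniform given $\chi$. Negating one sign exchanges the two laws, and
$$\mathrm{KL}(P_+\|P_-)=\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2.$$

A micro-batch is a uniform tag $x\in[K]$, where $K$ is large. A *$\pm$ instance* is obtained by drawing a sign vector $\phi(x)\sim P_\pm$ independently for each tag. Its layers are as follows.

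- The input layer holds the parameter $\theta\in\mathbb R$, with $\theta_0=0$, and outputs $(x,\theta,\phi_0(x)\theta)$.
- Stage $s$ multiplies the last coordinate by $\phi_s(x)$.
- The head maps $(x,\theta,y)$ to $\psi(\theta)+\sigma\phi_{p+1}(x)y$, where $\psi(0)=0$ and $\psi'(\theta)$ is $L\theta$ clipped to $[-\sigma,\sigma]$.

Thus $\mathcal L'(\theta)=\psi'(\theta)+\sigma\bar\chi$, where $\bar\chi$ is the average of $\chi(x)$ over all tags. The loss is $L$-smooth, $|\mathcal L'|\le2\sigma$, and the gradient variance is at most $\sigma^2$.

As $K\to\infty$, with probability $1-o(1)$ we have $\pm\sigma\bar\chi\in[4\varepsilon,6\varepsilon]$. In that case $\mathcal L(0)-\mathcal L^*\le18\varepsilon^2/L\le\Delta$. Moreover, $|\mathcal L'(\hat\theta)|<4\varepsilon$ forces $\hat\theta<0$ on a $+$ instance and $\hat\theta>0$ on a $-$ instance.

**The adversaries.** To *flip* a micro-batch, the first malicious worker on its route negates its sign $\phi_s(x)$ in both passes. Everything the verifiers observe about a micro-batch is determined by their own choices, its tag and the signs actually used. We may therefore reveal those signs to them. Fix a committee $H$ and consider the following worlds.

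- *World $0$.* The instance is $+$, and the workers outside $H$ are malicious. They flip on every route outside $H$.
- *World $Q$*, for $Q=\prod_sQ_s$ with $Q_s\subset H_s$ and $|Q_s|=c$. The instance is $-$, and the $f$ workers in each $H_s\setminus Q_s$ are malicious. They flip exactly on the routes in $H\setminus Q$.

For a new tag, the revealed signs have the following laws.

| Route | World $0$ | World $Q$ |
|---|---|---|
| outside $H$ | $P_-$ | $P_-$ |
| in $H\setminus Q$ | $P_+$ | $P_+$ |
| in $Q$ | $P_+$ | $P_-$ |

**Change of measure.** Stop the protocol, with output $0$, if it requests more than $16N$ micro-batches. By Markov's inequality this happens with probability at most $1/16$. Likewise, the unstopped protocol has $|\mathcal L'(\hat\theta)|\ge4\varepsilon$ with probability at most $1/16$. So the event $\hat\theta<0$ has probability at least $7/8-o(1)$ in world $0$ and at most $1/8+o(1)$ in each world $Q$.

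A tag repeats with probability $o(1)$. The same bounds therefore hold when the signs of every micro-batch are drawn afresh according to the table. Let $\mathbb P_0$ and $\mathbb P_Q$ be the laws of the transcripts of these experiments, and let $N_Q$ count the micro-batches routed in $Q$. For large $K$, Pinsker's inequality and the chain rule give
$$1\le\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)\le4\mu^2\,\mathbb E_0N_Q.$$

Now choose $Q$ uniformly. Each route of $H$ lies in $Q$ with probability $(c/h)^p=1/\kappa$, and $\mathbb P_0$ does not depend on $Q$. Averaging gives $1\le64\mu^2N/\kappa$, that is, $N\ge\kappa\sigma^2/(1600\varepsilon^2)$.

If $f\ge d/2$, then $h\le f$ and we may take every $Q_s$ empty. The two transcript laws then coincide, which contradicts $\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)\ge1$ for every finite $N$. ∎
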